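\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}

\begin{document}
\begin{frontmatter}

\title{Iteration complexity of CCBM-based GKB regularization for inverse Cauchy problems: a power-law barrier and a polylogarithmic algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how many Golub--Kahan bidiagonalization (GKB) steps are needed to meet the discrepancy principle at noise level $\delta$, when an elliptic Cauchy problem in $\mathbb R^d$ is reformulated by the coupled complex boundary method (CCBM). For the Laplace equation on a smooth domain, the singular values of the CCBM operator are shown to decay algebraically, and not exponentially as had been asserted. If moreover the accessible and inaccessible boundaries meet along a $C^1$ interface, then, for a dense set of solutions and worst-case noise, GKB and every other method using the same Krylov spaces need at least $\delta^{-2/5+o(1)}$ steps. This exponent is exact in the plane. On a circular ring, the corresponding count has exact order $\ln^2(1/\delta)$. We then change the fitting term and keep the forward solver. On every bounded Lipschitz domain, for bounded measurable symmetric uniformly elliptic conductivities, the new iteration stops after at most $(\ln(1/\delta))^{d-1+o(1)}$ steps. Its error is within a constant factor of the best worst-case error attainable from data on any fixed compact part of the accessible boundary.
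\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

We consider the cost of completing the boundary data of an elliptic equation by iteration. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary $\Gamma$. The accessible boundary $\Gamma_m$ is a nonempty open subset of $\Gamma$, and the inaccessible boundary $\Gamma_u=\Gamma\setminus\Gamma_m$ has nonempty interior. Let $\kappa$ be a bounded, measurable, real symmetric and uniformly positive definite matrix field, and let $\partial_n$ be the conormal derivative.

\begin{problem}\label{prob}
Let $\operatorname{div}(\kappa\nabla u^\dag)=0$ in $\Omega$, with square integrable Cauchy data
\[
g=(\Phi,T)=(\partial_nu^\dag,u^\dag)|_{\Gamma_m},\qquad
\phi^\dag=(\varphi^\dag,t^\dag)=(\partial_nu^\dag,u^\dag)|_{\Gamma_u}.
\]
Approximate $\phi^\dag$ and $u^\dag$ from $g^\delta=(\Phi^\delta,T^\delta)$, where $\|g^\delta-g\|_{L^2(\Gamma_m)}\le\delta$.
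\end{problem}

Problem \ref{prob} is severely ill-posed and only conditionally stable \cite{Belg,ARRV,BNO}. It is often treated by solving a sequence of well-posed boundary value problems (BVPs), as in the alternating method \cite{KMF} and in energy minimization \cite{AN}. The cost of such a method is the number of BVPs that it solves.

The coupled complex boundary method (CCBM) \cite{CGH} solves a single complex Robin problem and asks that the imaginary part of the solution vanish in $\Omega$. This gives an equation
\begin{equation}\label{op}
K\phi=f^\delta
\end{equation}
in $L^2(\Omega)$. Gong, Wang, Huang and Zhang \cite{GWHZ} applied Golub--Kahan bidiagonalization (GKB, or LSQR \cite{PS}) to \eqref{op}, with the discrepancy principle as the stopping rule. In experiments on a circular ring, their method CCBM-GKB needed very few steps. They also stressed that the choice of the operator equation matters. This leaves two questions. How does the stopping index $k(\delta)$ grow as $\delta\to0$? How much can a different operator equation gain?

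General theory gives $k(\delta)=\mathcal O(\delta^{-2})$ for the Landweber method and $\mathcal O(\delta^{-1})$ for GKB. The latter bound improves when the singular values decay, and it is logarithmic when they decay geometrically \cite{NP,Nem,Hanke,EHN}; see also \cite{CN}. The classical lower bounds are obtained by choosing the spectrum and the right-hand side freely. They do not apply to \eqref{op}, where the operator is fixed and both the signal and the noise enter through a smoothing BVP. In \cite[Proposition 2.2(iv)]{GWHZ} the singular values of $K$ are stated to decay exponentially. Proposition \ref{prop:sv} below shows that this is not so.

Put $L=\ln(1/\delta)$. Our main results are the following.
\begin{itemize}
\item Let $\kappa=I$, let $\Gamma$ be smooth, and let $\Gamma_m$ and $\Gamma_u$ meet somewhere along a $C^1$ interface. For a dense set of solutions and worst-case noise, CCBM-GKB satisfies
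\[
\delta^{-2/5}e^{-C\sqrt L}\le k(\delta)\le C\delta^{-2(d-1)/(2d+1)} .
\]
So the exponent is $2/5$ in the plane. A power law also holds when $L^2(\Omega)$ is replaced by other Sobolev norms (Theorem \ref{thm:power}).
\item For the Laplace equation on a circular ring, the corresponding count has exact order $L^2$, although the singular values are of the same order as on any other smooth planar domain. An error of size $\delta^N$ in the computed right-hand side, for any fixed $N>1$, can bring back the exponent $2/5$ (Theorem \ref{thm:ring}).
\item Suppose the imaginary part is fitted on $\Gamma_m$, with a weight that tapers off towards $\Gamma_u$. Then GKB stops after $\mathcal O(L^{d-1}\ln^dL)$ steps, in the full generality of Problem \ref{prob}. In every seminorm, its error is within a constant factor of the optimal worst-case error for data on any fixed compact part of $\Gamma_m$ (Theorem \ref{thm:fast}).
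\end{itemize}
Thus two operator equations with the same unknown and the same forward solver can differ exponentially in their step counts. To the best of our knowledge, neither these lower bounds nor a polylogarithmic bound for a Krylov iteration with touching boundaries was known.

The lower bound comes from a conflict between two families of singular vectors. Solutions concentrated near the interface force the residual polynomial to be small at every scale down to about $\delta$. Waves that travel along $\Gamma$ from $\Gamma_u$ into $\Gamma_m$ let the noise reach a fine net of much larger singular values, where the polynomial therefore cannot be very large. A polynomial of low degree cannot meet both demands. That small outlying eigenvalues are expensive for conjugate gradients is familiar from upper bounds \cite{AL}, and observation by propagation is the idea behind \cite{BLR}.

The fast algorithm rests on the low numerical rank of elliptic solution operators between separated sets, which goes back to \cite{BH}. This structure also allows a whole solution operator to be recovered from polylogarithmically many solves \cite{SO}. The algorithm here builds no operator and uses only the short GKB recurrences.

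Section \ref{sec:ccbm} transfers the CCBM operator to the boundary and locates the signal and the noise in its spectrum. Section \ref{sec:gkb} counts the GKB steps. Section \ref{sec:taper} treats the tapered method, and Section \ref{sec:con} contains concluding remarks. Four technical proofs are given in the Appendix.

\section{A reformulation of the CCBM operator on the boundary}\label{sec:ccbm}

We write $\|\cdot\|_{s,G}$ for the norm of $H^s(G)$, and $Q_m=L^2(\Gamma_m)^2$, $Q_u=L^2(\Gamma_u)^2$. Functions on a part of $\Gamma$ are extended by zero. Let $\U$ be the Hilbert space of real weak solutions $u\in H^1(\Omega)$ with $\partial_nu\in L^2(\Gamma)$, where
\[
\|u\|_\U=\|\mathrm c(u)\|_{0,\Gamma},\qquad \mathrm c(u)=(\partial_nu,u)|_\Gamma .
\]
The letters $C,c$ denote positive constants independent of $\delta$ and of the noise. Throughout, $\delta$ is sufficiently small.

For $g=(\Phi,T)\in Q_m$ and $\phi=(\varphi,t)\in Q_u$, let $\bu(g,\phi)=u_1+iu_2\in H^1(\Omega;\mathbb C)$ solve
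\[
\B(\bu,\bv):=\int_\Omega\kappa\nabla\bu\cdot\nabla\bar\bv+i\int_\Gamma\bu\bar\bv
=\int_{\Gamma_m}(\Phi+iT)\bar\bv+\int_{\Gamma_u}(\varphi+it)\bar\bv
\]
for all $\bv\in H^1(\Omega;\mathbb C)$. This Robin problem is well-posed, because $|\B(\bv,\bv)|\ge c\|\bv\|_{1,\Omega}^2$. For the exact data, $\bu(g,\phi^\dag)=u^\dag$.

\begin{lemma}\label{lem:green}
We have $\|u_1\|_\U^2+\|u_2\|_\U^2=\|g\|^2+\|\phi\|^2$. Almost everywhere on $\Gamma_m$,
\[
|\mathrm c(u_1)-g|=|\mathrm c(u_2)|=|\bu-T|.
\]
\end{lemma}
\begin{proof}
The pair $(\partial_nu_1-u_2,\,u_1+\partial_nu_2)$ equals $g$ on $\Gamma_m$ and $\phi$ on $\Gamma_u$. This gives the second claim. When its squared norm on $\Gamma$ is expanded, the cross terms cancel by Green's formula.
\end{proof}

Equation \eqref{op} is defined by
\[
K\phi=\operatorname{Im}\bu(0,\phi),\qquad K_mg=\operatorname{Im}\bu(g,0),\qquad f^\delta=-K_mg^\delta .
\]
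In particular,
\begin{equation}\label{rhs}
f^\delta=K\phi^\dag-K_m(g^\delta-g).
\end{equation}
The next assumption is in force until the end of Section \ref{sec:gkb}.

\begin{assumption}\label{as:smooth}
The boundary $\Gamma$ is of class $C^\infty$, and $\kappa=I$.
\end{assumption}

We use the following facts about classical pseudodifferential operators on $\Gamma$.
\begin{itemize}
\item[(F1)] The Dirichlet-to-Neumann map $\Lambda$ is self-adjoint with principal symbol $|\xi|$. If $P:L^2(\Gamma)\to L^2(\Omega)$ is harmonic extension, then $P^*P$ is positive and injective with principal symbol $(2|\xi|)^{-1}$ \cite{BdM,Englis}.
\item[(F2)] Real powers of a positive invertible elliptic operator of nonzero order are classical operators, whose principal symbols are the corresponding powers \cite{Seeley}.
\item[(F3)] Let $M$ have order $\nu$ and principal symbol $m$. Let $\alpha,\psi$ be smooth, with $\psi$ real and $d\psi\ne0$ on $\operatorname{supp}\alpha$. Then $M(\alpha e^{i\mu\psi})=\mu^\nu m(x,d\psi)\alpha e^{i\mu\psi}+\mathcal O(\mu^{\nu-1})$ in $L^2(\Gamma)$ as $\mu\to\infty$. At a positive distance from $\operatorname{supp}\alpha$, this function is $\mathcal O(\mu^{-N})$ for every $N$ \cite[Chapter VIII]{Taylor}.
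\item[(F4)] (Egorov's theorem.) If $H$ is self-adjoint with principal symbol $|\xi|$, then $e^{iT_0H}Me^{-iT_0H}$ has order $\nu$. Its principal symbol is $m$ composed with the geodesic flow at time $T_0$ \cite[Chapter VIII]{Taylor}.
\end{itemize}

\begin{definition}
A \emph{fitting norm of order} $a>0$ is a norm $\|D(u|_\Gamma)\|_{0,\Gamma}$ on harmonic functions, where $D$ is a real invertible classical elliptic operator with principal symbol $c|\xi|^{1-a}$.
\end{definition}

The norm of $L^2(\Omega)$, used in CCBM-GKB, has $D=(P^*P)^{1/2}$ and $a=3/2$. The norms of $L^2(\Gamma)$ and $H^1(\Omega)$ have orders $1$ and $1/2$. Fix a fitting norm and identify a harmonic function $u$ with $D(u|_\Gamma)\in L^2(\Gamma)$. This isometry does not change the GKB iterates. Since
\[
\operatorname{Im}\,(\Lambda+i)^{-1}(\varphi+it)=(1+\Lambda^2)^{-1}(\Lambda t-\varphi),
\]
we obtain, with $Z=D(1+\Lambda^2)^{-1}$,
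\begin{equation}\label{K}
K(\varphi,t)=Z(\Lambda t-\varphi),\qquad K^*v=(-Z^*v,\Lambda Z^*v)|_{\Gamma_u}.
\end{equation}
The operator $Z$ is invertible and elliptic of order $-1-a$. The same formulas hold for $K_m$, with $\Gamma_m$ in place of $\Gamma_u$. Put $A=KK^*$, and let $E(\cdot)$ be the spectral resolution of $A^{1/2}$.

\begin{proposition}\label{prop:sv}
The singular values satisfy $cj^{-a/(d-1)}\le\sigma_j(K)\le Cj^{-a/(d-1)}$.
\end{proposition}
\begin{proof}
The upper bound holds because $K$ is bounded into $H^a(\Gamma)$. For the lower bound, take the first $j+1$ Dirichlet eigenfunctions of the Laplace--Beltrami operator on a ball in $\Gamma_u$. The functions $t$ of mean zero in their span form a space of dimension at least $j$, on which $\|t\|_{1,\Gamma}\le Cj^{1/(d-1)}\|t\|_{0,\Gamma}$. By ellipticity and interpolation,
\[
\|K(0,t)\|\ge c\|t\|_{-a,\Gamma}\ge c\|t\|_{0,\Gamma}^{1+a}\|t\|_{1,\Gamma}^{-a}\ge cj^{-a/(d-1)}\|t\|_{0,\Gamma}.
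\]
The min-max principle completes the proof.
\end{proof}

The singular values alone do not determine the step count. We must also know which singular vectors the two terms in \eqref{rhs} can reach.

\begin{assumption}\label{as:touch}
Near some point $x_0\in\Gamma$, the sets $\Gamma_m$ and $\Gamma_u$ are the two sides of a $C^1$ hypersurface of $\Gamma$ through $x_0$. For $d=2$, this hypersurface is the point $x_0$.
\end{assumption}

\begin{lemma}\label{lem:noise}
Under Assumptions \ref{as:smooth}--\ref{as:touch}, there is $C_1$ such that, for all small $s>0$,
\[
\big\|E\big([s-C_1s^{1+1/a},\,s+C_1s^{1+1/a}]\big)K_m\big\|\ge s^{C_1}.
\]
\end{lemma}
\begin{proof}
We complexify the spaces, which preserves operator norms. After multiplying the fitting norm by a constant, we may assume that $D$ has principal symbol $|\xi|^{1-a}$. By \eqref{K},
\[
S:=A+K_mK_m^*=Z(1+\Lambda^2)Z^*
\]
is positive and elliptic with principal symbol $|\xi|^{-2a}$. So $H=S^{-1/(2a)}$ has principal symbol $|\xi|$. Note that $\|K_m^*y\|\le\|S^{1/2}y\|$ for all $y$.

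Join an interior point $x_1$ of $\Gamma_u$ to a point $x_2\in\Gamma_m$ by a geodesic of $\Gamma$, of length $T_0$. Near $x_1$, choose $\psi$ with $|\nabla\psi|=1$ and with $\nabla\psi(x_1)$ the initial direction of this geodesic. Choose $\chi_m\in C_c^\infty(\Gamma_m;[0,1])$ equal to $1$ near $x_2$. Let $\alpha$ be smooth with $\|\alpha\|_{0,\Gamma}=1$. We take its support in the interior of $\Gamma_u$, and so close to $x_1$ that all geodesics leaving it in the direction $\nabla\psi$ lie in $\{\chi_m=1\}$ at time $T_0$.

Put $\mu=s^{-1/a}$ and $v=\alpha e^{i\mu\psi}$. By (F3), $K_m^*v=\mathcal O(\mu^{-N})$ for all $N$, and
\begin{equation}\label{quasi}
\|(S-s^2)v\|+\|(A-s^2)v\|\le C_0s^2/\mu .
\end{equation}
By (F4) and (F3),
\begin{equation}\label{seen}
\|K_m^*e^{-iT_0H}v\|\ge\|e^{iT_0H}\chi_m\Lambda Z^*e^{-iT_0H}v\|=s+o(s).
\end{equation}

Let $W=\{\sigma:|\sigma-s|\le4C_0s/\mu\}$ and $\eta=\|K_m^*E(W)\|$. Split $v=v'+v''$, where $v'=E(W)v$. By \eqref{quasi}, $\|v''\|\le1/4$ and $(Av'',v'')\le s^2/16+o(s^2)$. Also $\|K_m^*v''\|\le\eta+o(s)$. Therefore
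\begin{equation}\label{rest}
\|S^{1/2}v''\|\le s/4+\eta+o(s).
\end{equation}

Take $\chi\in C_c^\infty((0,\infty);[0,1])$ equal to $1$ near $1$, and set
\[
F(\lambda)=\chi(\lambda/s^2)\exp(-iT_0\lambda^{-1/(2a)}).
\]
Since $\sqrt x\,(1-\chi(x))\le C|x-1|$, inequality \eqref{quasi} gives
\begin{equation}\label{cut}
\|S^{1/2}(F(S)-e^{-iT_0H})v\|\le Cs/\mu .
\end{equation}
The function $x\mapsto F(s^2x)$ has $H^2(\mathbb R)$ norm $\mathcal O(\mu^2)$. Hence $\int|\vartheta\widehat F(\vartheta)|\,d\vartheta\le C\mu^2s^{-2}$. The vector $e^{i\vartheta A}v'$ stays in the range of $E(W)$, on which $S-A$ has norm at most $C\eta$. Duhamel's formula thus gives $\|(e^{i\vartheta S}-e^{i\vartheta A})v'\|\le C|\vartheta|\eta$. By Fourier inversion,
\begin{equation}\label{duh}
\|K_m^*F(S)v'\|\le\|K_m^*F(A)v'\|+C\mu^2s^{-2}\eta\le C\mu^2s^{-2}\eta .
\end{equation}
Finally, $\|K_m^*F(S)v''\|\le\|S^{1/2}v''\|$ because $|F|\le1$. Combining \eqref{seen}--\eqref{duh}, we find $3s/4\le C\mu^2s^{-2}\eta+o(s)$. So $\eta\ge cs^{3+2/a}$.
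\end{proof}

\begin{lemma}\label{lem:signal}
Under Assumptions \ref{as:smooth}--\ref{as:touch}, there are $C_2>1$ and $c>0$ with the following property. For every small $s>0$, some $u\in\U$ with $\|u\|_\U\le1$ satisfies
\[
\|E([s/C_2,C_2s])K\phi\|\ge cs,\qquad\phi=\mathrm c(u)|_{\Gamma_u}.
\]
\end{lemma}
\begin{proof}
Use normal coordinates $x\in\mathbb R^{d-1}$ at $x_0$, with $e_1$ normal to the interface and pointing into $\Gamma_u$. Let $J(x)\,dx$ be the surface measure. Fix an integer $m\ge1+a$ and nonzero smooth functions $\alpha_\pm\ge0$ supported close to $\pm e_1$. With $r=s^{1/(1+a)}$, put
\[
y_\pm(x)=r^{-(d-1)/2}J(x)^{-1}(\partial_1^m\alpha_\pm)(x/r).
\]
For small $r$, the function $y_+$ is supported in $\Gamma_u$ and $y_-$ in $\Gamma_m$. Both have mean zero, and the Fourier transform shows that $\|y_\pm\|_{\nu,\Gamma}\le Cr^{-\nu}$ for $|\nu|\le m$.

Let $\mathcal N$ invert $\Lambda$ on functions of mean zero and vanish on constants. It has principal symbol $|\xi|^{-1}$. If $n(x,\xi)$ is a local symbol of $\mathcal NJ^{-1}$, then $r^{-1}n(rx,\xi/r)$ tends to $|\xi|^{-1}$ and is bounded by $C|\xi|^{-1}$. A smoothing remainder contributes $\mathcal O(r^{2m})$ to $(y_+,\mathcal Ny_-)$. By dominated convergence,
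\[
r^{-1}(y_+,\mathcal Ny_-)\longrightarrow c_{d,m}\iint\alpha_+(x)\alpha_-(x')\,(\partial_1^{2m}G)(x-x')\,dx\,dx'.
\]
Here $c_{d,m}\ne0$, and $G(x)=|x|^{2-d}$ for $d\ge3$, while $G(x)=\ln|x|$ for $d=2$. Since $(\partial_1^{2m}G)(2e_1)\ne0$, the limit is nonzero when the supports of $\alpha_\pm$ are small enough.

Let $u$ have Cauchy data $(y_+,\mathcal Ny_+)$, so that $\|u\|_\U\le C$. Put $v=r^{-1}(Z^*)^{-1}\mathcal Ny_-$. The function $\Lambda Z^*v=y_-/r$ vanishes on $\Gamma_u$. So $K^*v=(-r^{-1}\mathcal Ny_-,0)|_{\Gamma_u}$, and
\[
\|v\|\le C/s,\qquad\|K^*v\|\le C,\qquad|(K\phi,v)|\ge c_0>0 .
\]
The singular values below $s/C_2$ contribute at most $(s/C_2)\|\phi\|\|v\|\le C/C_2$ to $(K\phi,v)$. For the large singular values, write $\phi=(y_+,0)+(0,\mathcal Ny_+|_{\Gamma_u})$. We have $\|K(y_+,0)\|=\|Zy_+\|\le Cs$, and the second term has norm at most $Cr$. Thus the component of $\phi$ on singular values above $C_2s$ has norm at most $C/C_2+Cr$. Since $\|K^*v\|\le C$, its contribution to $(\phi,K^*v)$ is of the same order. For large $C_2$ and small $r$, it follows that
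\[
|(E([s/C_2,C_2s])K\phi,v)|\ge c_0/2 .
\]
Divide by $\|v\|$ and normalize $u$.
\end{proof}

\section{The number of GKB steps for the operator equation}\label{sec:gkb}

\subsection{Residual polynomials}

In exact arithmetic, the $k$th GKB iterate $\phi_k^\delta$ minimizes the residual over $\operatorname{span}\{(K^*K)^jK^*f^\delta:0\le j<k\}$ \cite{PS,GWHZ}. Hence
\begin{equation}\label{min}
\|K\phi_k^\delta-f^\delta\|=\min_{p\in\mathcal P_k}\|p(A)f^\delta\|,
\end{equation}
where $\mathcal P_k$ consists of the real polynomials of degree at most $k$ with $p(0)=1$.

\medskip\noindent\textbf{Discrepancy principle:} Fix $\tau>\|K_m\|$, and stop at the first $k=k(\delta)$ with $\|K\phi_k^\delta-f^\delta\|\le\tau\delta$.
\medskip

Let $k^*(\delta;u^\dag)$ be the supremum of $k(\delta)$ over all $g^\delta$ with $\|g^\delta-g\|\le\delta$. By \eqref{min}, a lower bound for $k^*$ applies to every method with iterates in the same Krylov spaces, including the Landweber, $\nu$- and Nesterov methods. In this section, constants may depend on $u^\dag$ and $\tau$.

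We need two lemmas, proved in Appendices A.1 and A.2. The first is a weak form of the plank theorem \cite{Ball}. Part (i) of the second is in the spirit of \cite{Rakh}, and its proof uses the weighted polynomial idea of \cite{MS}.

\begin{lemma}\label{lem:plank}
Let $M_j:X\to Y_j$, $j=1,2,\dots$, be finitely or infinitely many nonzero bounded operators between real Hilbert spaces, and let $y_j\in Y_j$. There is $x\in X$ with $\|x\|\le1$ and $\|y_j+M_jx\|\ge\|M_j\|/(8j^4)$ for all $j$.
\end{lemma}

Compact intervals in $(0,\infty)$ are called \emph{separated} if points of different intervals always differ by a factor of at least $2$.

\begin{lemma}\label{lem:poly}
Let $k\ge1$, $\varepsilon>0$, $p\in\mathcal P_k$ and $\|p(A)f\|\le\varepsilon$.
\begin{itemize}
\item[(i)] Divide $[0,\ell]$ into $200k$ closed intervals $J_j$ of equal length. If $\|E(J_j)f\|\ge\eta>0$ for all $j$, then
\[
|p(\lambda)(1-\lambda/\ell^2)^k|\le110\,\varepsilon/\eta\qquad\text{for }\lambda\in\mathbb C,\ |\lambda|\le(\ell/k)^2 .
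\]
\item[(ii)] Suppose that $\|E(I)f\|\ge6\varepsilon$ for each of $n$ separated intervals $I\subset(0,b]$. Let $q$ be a polynomial with $q(0)=1$ and $|q|\le|p|$ on $[0,b^2]$. Then, for $R\ge2b$,
\[
\max_{|\lambda|\le R^2}|q(\lambda)|\ge\frac12\Big(\frac R{2b}\Big)^{2n}.
\]
\end{itemize}
\end{lemma}

\subsection{Touching boundaries}

\begin{theorem}\label{thm:power}
Let Assumptions \ref{as:smooth}--\ref{as:touch} hold, and let the fitting norm have order $a$. For every $u^\dag$ in a dense subset of $\U$ and all small $\delta$,
\begin{equation}\label{main}
\delta^{-\frac1{1+a}}e^{-C\sqrt L}\le k^*(\delta;u^\dag)\le C\delta^{-\frac{d-1}{d-1+a}}.
\end{equation}
The upper bound holds for all $u^\dag\in\U$, also without Assumption \ref{as:touch}. In particular, for CCBM-GKB in the plane, $k^*(\delta;u^\dag)=\delta^{-2/5+o(1)}$ on this dense subset.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition \ref{prop:sv} by a classical construction \cite{NP,Hanke}. With the Chebyshev polynomial $\mathcal T_{2m+1}$, take
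\[
p(\sigma^2)=(-1)^m\frac{\mathcal T_{2m+1}(\sigma/\ell)}{(2m+1)\sigma/\ell}\prod_{\sigma_j>\ell}\Big(1-\frac{\sigma^2}{\sigma_j^2}\Big).
\]
On the spectrum, $|p(\sigma^2)|\le1$ and $\sigma|p(\sigma^2)|\le\ell/(2m+1)$. By \eqref{rhs}, the residual is at most $\tau\delta$ for $m=\lceil C\ell/\delta\rceil$. The degree is at most $m+C\ell^{-(d-1)/a}$. Now choose $\ell=\delta^{a/(d-1+a)}$.

We prove the lower bound in three steps.

\emph{Step 1: the solution.} Let $\theta=1/(2C_2^2)$. The intervals $I_i=[\theta^i/C_2,C_2\theta^i]$ are separated. By Lemma \ref{lem:signal}, the map $M_iu=E(I_i)K(\mathrm c(u)|_{\Gamma_u})$ has norm at least $c\theta^i$ for large $i$. Given $u_0\in\U$ and $\epsilon>0$, apply Lemma \ref{lem:plank} to the operators $\epsilon M_i$ and the vectors $M_iu_0$. This gives $u^\dag$ within distance $\epsilon$ of $u_0$ such that, for some $c>0$,
\begin{equation}\label{rich}
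\|E(I_i)K\phi^\dag\|\ge c\,i^{-4}\theta^i\qquad\text{for all large }i .
\end{equation}
So these solutions are dense. Fix one of them.

Let $i_0$ be the largest index with $\theta^{i_0}\ge\delta L^5$. Then $i_0$ is of order $L$. Put $n=\lceil\sqrt L\rceil$. By \eqref{rhs} and \eqref{rich}, whatever the noise,
\begin{equation}\label{windows}
\|E(I_i)f^\delta\|\ge6\tau\delta,\qquad i_0-n<i\le i_0 .
\end{equation}
These $n$ intervals lie in $(0,b]$, where $b=\delta e^{C_3\sqrt L}$ for some constant $C_3$.

\emph{Step 2: the noise.} For a constant $\beta>0$ to be fixed below, put
\[
k=\lfloor\delta^{-1/(1+a)}e^{-\beta\sqrt L}\rfloor,\qquad\ell=(400C_1k)^{-a},\qquad h=\ell/(200k).
\]
Let $J_j$ be the intervals of Lemma \ref{lem:poly}(i), which have length $h$. The midpoint $s$ of $J_j$ satisfies $s\ge h/2$ and $C_1s^{1+1/a}\le C_1\ell^{1+1/a}=h/2$. So Lemma \ref{lem:noise} gives $\|E(J_j)K_m\|\ge(h/2)^{C_1}$. By \eqref{rhs} and Lemma \ref{lem:plank}, there is an admissible $g^\delta$ with
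\begin{equation}\label{net}
\|E(J_j)f^\delta\|\ge\frac{\delta(h/2)^{C_1}}{8(200k)^4}\ge\delta^{C_4}\qquad\text{for all }j .
\end{equation}
The constant $C_4$ does not depend on $\beta$, since $k\le1/\delta$.

\emph{Step 3: the contradiction.} Suppose that $k(\delta)\le k$ for these data. Then $\|p(A)f^\delta\|\le\tau\delta$ for some $p\in\mathcal P_k$. Put $q(\lambda)=p(\lambda)(1-\lambda/\ell^2)^k$ and $R=\ell/k$. Since $R\ge c\,\delta e^{\beta\sqrt L}$, we have $R/(2b)\ge e^{(\beta-C_3-1)\sqrt L}$. For $\beta>C_3+1$, both parts of Lemma \ref{lem:poly} apply, by \eqref{windows} and \eqref{net}. They give
\[
\tfrac12\,\delta^{-2(\beta-C_3-1)}\le\max_{|\lambda|\le R^2}|q(\lambda)|\le110\,\tau\,\delta^{1-C_4}.
\]
With $\beta=C_3+C_4+1$, this is false for small $\delta$.
\end{proof}

\begin{remark}
In the plane, the exponents for the fitting norms $L^2(\Omega)$, $L^2(\Gamma)$ and $H^1(\Omega)$ are $2/5$, $1/2$ and $2/3$. No fitting norm gives the exponent $0$. The noise in Step 2 may be taken of size $\delta^N$ for any fixed $N\ge1$, since this only changes $C_4$.
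\end{remark}

\subsection{The circular ring}

Let $\Omega=\{x\in\mathbb R^2:r_1<|x|<r_2\}$, let $\Gamma_m$ be the outer circle, and put $\rho=r_1/r_2$. We use the fitting norm $L^2(\Omega)$. This is the geometry of the experiments in \cite{GWHZ}. On each angular mode, a cosine or a sine of frequency $n$, the operator $K$ is a $2\times2$ matrix. Denote its singular values by $\sigma_n^+\ge\sigma_n^->0$, and its left singular vectors by $v_n^\pm$.

\begin{lemma}\label{lem:ring}
For large $n$ and some $c_*>0$,
\begin{gather*}
\sigma_n^+=c_*n^{-3/2}(1+\mathcal O(1/n)),\qquad cn^{-5/2}\rho^n\le\sigma_n^-\le Cn^{-5/2}\rho^n,\\
cn^{-5/2}\rho^n\le\|K_m^*v_n^+\|\le n^C\rho^n .
\end{gather*}
The conclusion of Lemma \ref{lem:signal} also holds on the ring.
\end{lemma}

The computation is in Appendix A.3. It shows that the algebraic part of the spectrum is present, but that the data excite it only with exponentially small amplitudes.

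\begin{theorem}\label{thm:ring}
Consider CCBM-GKB on the ring. For every $u^\dag$ in a dense subset of $\U$ and all small $\delta$, the following hold.
\begin{itemize}
\item[(i)] $cL^2\le k^*(\delta;u^\dag)\le CL^2$. The upper bound holds for all $u^\dag\in\U$.
\item[(ii)] Fix $N>1$. One can add to $f^\delta$ a harmonic function with $L^2(\Omega)$ norm at most $\delta^N$ so that $k(\delta)\ge\delta^{-2/5}e^{-C\sqrt L}$, where $C$ depends on $N$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $\epsilon>0$ with $\epsilon\|\phi^\dag\|+\|K_m\|<\tau$. For $m=\lceil\beta L^2\rceil$, put
\[
p(\lambda)=\prod_{\sigma_n^->\epsilon\delta}\Big(1-\frac\lambda{(\sigma_n^-)^2}\Big)\prod_{n\le m}\Big(1-\frac\lambda{(\sigma_n^+)^2}\Big).
\]
We have $|p|\le1$ on $[0,(\epsilon\delta)^2]$. So this part of the spectrum contributes at most $(\epsilon\|\phi^\dag\|+\|K_m\|)\delta$ to the residual. The only other contributions come from $\sigma_n^+$ with $n>m$. There the first product, which has $\mathcal O(L)$ factors, is at most $e^{CL^2}$ in modulus. The second is at most $1$, because $(\sigma_n^+)^2\le2(\sigma_j^+)^2$ for $j\le m<n$. Since $|(f^\delta,v_n^+)|\le\|g^\delta\|n^C\rho^n$, these contributions total at most $e^{CL^2}\rho^{m/2}$. This is below $\delta^2$ for a large constant $\beta$, and the upper bound follows.

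For the lower bounds, take $u^\dag$ satisfying \eqref{rich}. Such solutions are dense by Lemma \ref{lem:ring}. Now let $k=\lfloor\beta L^2\rfloor$ with $\beta$ small. For a large fixed integer $m_0$, put $n_j=m_0(k+j)$ and $\lambda_j=(\sigma_{n_j}^+)^2$, $0\le j\le k$. By Lemma \ref{lem:ring},
\[
0<\lambda_j\le Ck^{-3},\qquad|\lambda_i-\lambda_j|\ge c|i-j|k^{-4}.
\]
Lemmas \ref{lem:plank} and \ref{lem:ring} give an admissible noise with $|(f^\delta,v_{n_j}^+)|\ge\delta e^{-Ck}$ for all $j$. Suppose that $p\in\mathcal P_k$ has residual at most $\tau\delta$. Then $|p(\lambda_j)|\le e^{Ck}$, and Lagrange interpolation gives
\[
\max_{|\lambda|\le k^{-3}}|p(\lambda)|\le e^{Ck}\sum_{j=0}^k\frac{(Ck)^k}{j!\,(k-j)!}\le e^{C'k}.
\]
At least $cL$ of the intervals $I_i$ lie in $[\delta^{3/4},\delta^{1/2}]$, and they satisfy $\|E(I_i)f^\delta\|\ge6\tau\delta$. By Lemma \ref{lem:poly}(ii) with $q=p$, the same maximum is at least $e^{c'L^2}$. This is impossible if $\beta<c'/C'$, which proves (i).

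For (ii), repeat Steps 1--3 of the proof of Theorem \ref{thm:power} with $a=3/2$. By Lemma \ref{lem:ring}, there is $C_1$ such that every small $s$ is within $C_1s^{5/3}$ of some $\sigma_n^+$. Hence $E(J_j)\ne0$ for all $j$. Applying Lemma \ref{lem:plank} to the operators $\delta^NE(J_j)$ gives a perturbation for which $\|E(J_j)f^\delta\|\ge\delta^{C_4}$, with $C_4$ depending on $N$. Inequality \eqref{windows} still holds, and Step 3 is unchanged.
\end{proof}

\section{A tapered CCBM-GKB method}\label{sec:taper}

We now drop Assumptions \ref{as:smooth}--\ref{as:touch}, and return to Lipschitz boundaries and measurable conductivities.

\subsection{The tapered operator equation}

Let $r(x)=\operatorname{dist}(x,\Gamma_u)$, and define on $\Gamma_m$ the weight
\[
w(x)=\exp\big(-e^{1/r(x)}\big)\in(0,1).
\]
It does not depend on $\delta$. Consider the equation $K_w\phi=f_w^\delta$ in $L^2(\Gamma_m;\mathbb C)$, where
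\[
K_w\phi=w\,\bu(0,\phi)|_{\Gamma_m},\qquad f_w^\delta=w\,\big(T^\delta-\bu(g^\delta,0)|_{\Gamma_m}\big).
\]
By Lemma \ref{lem:green}, the residual of $\phi$ is the weighted norm on $\Gamma_m$ of the Cauchy data of $\operatorname{Im}\bu(g^\delta,\phi)$. The same lemma, applied to $\bu(g^\delta-g,0)$, gives
\begin{equation}\label{level}
\|K_w\phi^\dag-f_w^\delta\|\le\delta .
\end{equation}
If $\phi$ is identified with $\varphi+it$, then $K_w$ is complex linear, and we count its singular values accordingly. To compute $K_w^*v$, solve the Robin problem with datum $w\bar v$ on $\Gamma_m$ and $0$ on $\Gamma_u$, and conjugate the trace on $\Gamma_u$. So a step costs two solves with the form $\B$, as in CCBM-GKB.

\begin{algorithm}[H]
\caption{The tapered CCBM-GKB method.}\label{alg}
1. Fix $\tau>1$ and compute $f_w^\delta$.\\
2. Apply the GKB iteration to $K_w\phi=f_w^\delta$, starting from $\phi_0^\delta=0$.\\
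3. Stop at the first $k=k_w(\delta)$ with $\|K_w\phi_k^\delta-f_w^\delta\|\le\tau\delta$.\\
4. Return $u^\delta=\operatorname{Re}\bu(g^\delta,\phi_k^\delta)$ and its Cauchy data on $\Gamma_u$.
\end{algorithm}

\begin{lemma}\label{lem:rank}
There is $C$, depending only on $\Omega$ and the ellipticity bounds of $\kappa$, such that for all $\zeta\ge1$ and $n\ge1$,
\[
\sigma_n(K_w)\le C\exp(C\zeta^d/n)\,\sup_{\Gamma_m}\big(we^{-\zeta r}\big).
\]
\end{lemma}

The proof, in Appendix A.4, combines exponential conjugation \cite{CT} with determinant bounds for inverses \cite[Chapter V]{GK}.

\subsection{Stopping index and error estimation}

Let $|\cdot|_*$ be any seminorm on $\U$, such as a point value, an interior norm, or a norm of the trace on $\Gamma_u$. For compact $\Gamma'\subset\Gamma_m$, define
\[
\omega_{\Gamma'}(\delta)=\sup\{|u|_*:\ \|u\|_\U\le1,\ \|\mathrm c(u)\|_{0,\Gamma'}\le\delta\}.
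\]
For $u$ in this set, both $u$ and $-u$ are consistent with zero data on $\Gamma'$. So no method that uses only the data on $\Gamma'$ has worst-case error below $\omega_{\Gamma'}(\delta)$ on the unit ball of $\U$.

We use the order optimality of GKB, due to Nemirovskii \cite{Nem}; see also \cite{Hanke} and \cite[Theorem 7.12]{EHN}. Let $M$ be a bounded operator, $\phi'=M^*v$ and $\|M\phi'-f\|\le\delta'$. If $\phi_k$ is the first GKB iterate for $M\phi=f$ with residual at most $\tau'\delta'$, where $\tau'>1$, then
\begin{equation}\label{nem}
\|\phi_k-\phi'\|\le C(\|v\|\delta')^{1/2},
\end{equation}
with $C$ independent of $v$, $f$ and $\delta'$.

\begin{theorem}\label{thm:fast}
In the setting of Problem \ref{prob}, let $\|u^\dag\|_\U\le1$. For all small $\delta$, Algorithm \ref{alg} has the following properties, uniformly in $u^\dag$ and in the noise.
\begin{itemize}
\item[(i)] $k_w(\delta)\le CL^{d-1}\ln^dL$. If $\operatorname{dist}(\Gamma_m,\Gamma_u)>0$, then $k_w(\delta)\le CL^{d-1}$.
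\item[(ii)] For every compact $\Gamma'\subset\Gamma_m$ there is $C_{\Gamma'}$ such that, for every seminorm,
\[
|u^\delta-u^\dag|_*\le C_{\Gamma'}\,\omega_{\Gamma'}(\delta).
\]
If $\operatorname{dist}(\Gamma_m,\Gamma_u)>0$, one may take $\Gamma'=\Gamma_m$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $\zeta=3L\ln(3L)$. Where $r\le1/\ln(3L)$ we have $w\le\delta^3$, and elsewhere $e^{-\zeta r}\le\delta^3$. With $n=\lceil C\zeta^d/L\rceil$, Lemma \ref{lem:rank} gives
\[
\sigma_n(K_w)\le C\delta^2\le(\tau-1)\delta .
\]
Let $p(\lambda)=\prod(1-\lambda/\sigma_j^2)$, where the product runs over the singular values of $K_w$ above $(\tau-1)\delta$. Its degree is less than $n$. On the spectrum, $|p(\sigma^2)|\le1$ and $\sigma|p(\sigma^2)|\le(\tau-1)\delta$. By \eqref{level}, its residual is at most $\tau\delta$. The minimizing property of GKB gives $k_w(\delta)<n$. If $r\ge r_0>0$ on $\Gamma_m$, use $\zeta=\max\{1,3L/r_0\}$ instead.

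(ii) Put $\epsilon=(\tau-1)/2$, and let $\phi'$ be the component of $\phi^\dag$ on the singular values of $K_w$ that are at least $\epsilon\delta$. Then $\phi'=K_w^*v$ with $\|v\|\le1/(\epsilon\delta)$, and $\|K_w\phi'-f_w^\delta\|\le(1+\epsilon)\delta$. Apply \eqref{nem} with $\delta'=(1+\epsilon)\delta$ and $\tau'=\tau/(1+\epsilon)>1$. It gives $\|\phi_k^\delta-\phi'\|\le C$, and hence $\|\phi_k^\delta-\phi^\dag\|\le C$.

The error is $e=u^\delta-u^\dag=\operatorname{Re}\bu(g^\delta-g,\phi_k^\delta-\phi^\dag)$. By Lemma \ref{lem:green}, $\|e\|_\U\le C$ and
\[
\|w\,\mathrm c(e)\|_{0,\Gamma_m}\le\|w(\mathrm c(u^\delta)-g^\delta)\|_{0,\Gamma_m}+\delta
=\|K_w\phi_k^\delta-f_w^\delta\|+\delta\le(\tau+1)\delta .
\]
Put $C_{\Gamma'}=\max\{C,(\tau+1)/\min_{\Gamma'}w\}$. Then $e/C_{\Gamma'}$ belongs to the set that defines $\omega_{\Gamma'}(\delta)$.
\end{proof}

\begin{remark}
Part (ii) needs no source condition. Any conditional stability estimate from $\Gamma'$ bounds $\omega_{\Gamma'}$, and so becomes a convergence rate for Algorithm \ref{alg}. For Lipschitz conductivities, such estimates are of H\"older type in the interior and of logarithmic type up to the boundary \cite{ARRV}. For measurable conductivities in dimension $d\ge3$, uniqueness may fail. Then $\omega_{\Gamma'}(\delta)$ need not tend to zero, but (ii) remains true.
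\end{remark}

\section{Conclusions}\label{sec:con}

The speed of CCBM-GKB depends on the geometry in a way that the decay of its singular values does not show. For the Laplace equation, its worst-case step count has order $\ln^2(1/\delta)$ on a circular ring. It is $\delta^{-2/5+o(1)}$ on a smooth planar domain where an accessible arc meets an inaccessible one. Changing the Sobolev fitting norm changes the exponent but keeps a power law. A tapered fit on the accessible boundary gives a polylogarithmic count on every Lipschitz domain, with the same forward solver.

Our lower bounds concern the number of steps needed to meet the discrepancy principle in exact arithmetic. In three dimensions they place the exponent of CCBM-GKB between $2/5$ and $4/7$, and we have not determined it. We also do not know whether $\Gamma'$ can be replaced by all of $\Gamma_m$ in Theorem \ref{thm:fast}(ii) when the boundaries touch.

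\section*{Appendix}

\subsection*{A.1. Proof of Lemma \ref{lem:plank}}

Choose unit vectors $x_j$ with $\|M_jx_j\|\ge\|M_j\|/2$. Let $x=\sum_j\xi_jx_j/(2j^2)$, where the $\xi_j$ are independent and uniform on $[-1,1]$. Then $\|x\|\le\pi^2/12<1$. When only $\xi_j$ varies, $y_j+M_jx$ moves along a line with speed at least $\|M_j\|/(4j^2)$. So its norm is below $\|M_j\|/(8j^4)$ only for $\xi_j$ in an interval of length at most $j^{-2}$. The probability that this happens for some $j$ is at most $\sum_j1/(2j^2)<1$.

\subsection*{A.2. Proof of Lemma \ref{lem:poly}}

For every compact interval $I$,
\[
\min_{\sigma\in I}|p(\sigma^2)|\cdot\|E(I)f\|\le\varepsilon.\tag{A.1}
\]

(i) By scaling, let $\ell=1$. The even polynomial $Q(\sigma)=p(\sigma^2)(1-\sigma^2)^k$ has degree at most $4k$. Let $Q_*=\max_{[-1,1]}|Q|$ and $p_*=\max_{|\sigma|\le1/2}|p(\sigma^2)|\ge1$. Then $Q_*\ge(3/4)^kp_*$. Chebyshev's growth inequality gives $|p(\sigma^2)|\le16^kp_*$ on $[-1,1]$. So $|Q|\le4^{-k}p_*<Q_*$ where $63/64\le\sigma^2\le1$. Hence $Q_*$ is attained at some $\sigma_*\in[0,\sqrt{63/64}\,]$.

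The interval $J_j$ that contains $\sigma_*$ lies in $[0,0.998]$. On it, Bernstein's inequality gives
\[
|Q'(\sigma)|\le4kQ_*(1-\sigma^2)^{-1/2}\le100kQ_* .
\]
Therefore $|Q|\ge Q_*/2$ on $J_j$, and (A.1) gives $Q_*\le2\varepsilon/\eta$. For complex $\sigma$ with $|\sigma|\le1/k$, the Bernstein--Walsh inequality yields
\[
|Q(\sigma)|\le Q_*\big(|\sigma|+\sqrt{1+|\sigma|^2}\big)^{4k}\le e^4Q_*\le110\,\varepsilon/\eta .
\]

(ii) By (A.1), there are points $0<x_1<\dots<x_n\le b^2$ with $x_{i+1}\ge4x_i$ and $|q(x_i)|\le1/6$. The Lagrange basis polynomials $l_i$ for these points satisfy
\[
|l_i(0)|=\prod_{j\ne i}\frac{x_j}{|x_j-x_i|}\le3^{-(i-1)}\prod_{j\ge1}(1-4^{-j})^{-1}\le\tfrac32\,3^{-(i-1)} .
\]
So the interpolant $\tilde q$ of $q$ has $|\tilde q(0)|\le1/2$. By Hermite's remainder formula,
\[
\frac12\le|q(0)-\tilde q(0)|
=\Big|\frac1{2\pi i}\oint_{|z|=R^2}\frac{q(z)}z\prod_{i=1}^n\frac{-x_i}{z-x_i}\,dz\Big|
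\le\Big(\frac{2b}R\Big)^{2n}\max_{|z|\le R^2}|q(z)| .
\]

\subsection*{A.3. Proof of Lemma \ref{lem:ring}}

Let $e_u$ and $e_m$ be the normalized angular mode on the inner and the outer circle. Write $\simeq$ for equality up to $\mathcal O(n^C\rho^n)$. The radial solutions are $(r_1/|x|)^n$ and $(|x|/r_2)^n$. In the basis $(e_u,e_m)$, they give
\[
\Lambda\simeq\operatorname{diag}\Big(\frac n{r_1},\frac n{r_2}\Big),\qquad
P^*P\simeq\operatorname{diag}\Big(\frac{r_1}{2n-2},\frac{r_2}{2n+2}\Big).
\]
For $n\ge1$, the off-diagonal entry of $\Lambda$ is exactly
\[
(\Lambda e_u,e_m)=-\frac{2n\rho^n}{\sqrt{r_1r_2}\,(1-\rho^{2n})},
\]
and it is nonzero for $n=0$ as well. Thus $Z\simeq\operatorname{diag}(z_u,z_m)$, where each entry is a positive constant times $n^{-5/2}(1+\mathcal O(1/n))$.

By \eqref{K}, the columns of $K$ are $-Ze_u\simeq-z_ue_u$ and $Z\Lambda e_u\simeq(nz_u/r_1)e_u$. This gives the formula for $\sigma_n^+$, and $v_n^+\simeq\pm e_u$. The product
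\[
\sigma_n^+\sigma_n^-=|\det Z|\,|(\Lambda e_u,e_m)|
\]
is of order $n^{-4}\rho^n$, which gives the bounds for $\sigma_n^-$. In the same way, the smaller singular value of $K_m$ is of order $n^{-5/2}\rho^n$, and $K_m^*e_u\simeq0$. These two facts give the bounds for $\|K_m^*v_n^+\|$.

Finally, let $u$ have Cauchy data $(e_u,\Lambda^{-1}e_u)$, with parts $\phi$ on $\Gamma_u$ and $g$ on $\Gamma_m$. Then $\|u\|_\U\to1$, $\|\phi\|\to1$ and $g\simeq0$. So $\|K\phi\|=\|K_mg\|=o(\sigma_n^+)$. The component of $\phi$ along the first right singular vector therefore tends to zero, and $|(K\phi,v_n^-)|\ge\sigma_n^-/2$ for large $n$. Every small $s$ is within a bounded factor of some $\sigma_n^-$. This proves the conclusion of Lemma \ref{lem:signal}.

\subsection*{A.4. Proof of Lemma \ref{lem:rank}}

Let $V=H^1(\Omega;\mathbb C)$. For $z\in\mathbb C$, let $B_z:V\to V$ represent the form
\begin{align*}
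\B(e^{-zr}\bu,e^{\bar zr}\bv)=\B(\bu,\bv)&+z\int_\Omega\kappa\nabla r\cdot(\bar\bv\nabla\bu-\bu\nabla\bar\bv)\\
&-z^2\int_\Omega(\kappa\nabla r\cdot\nabla r)\,\bu\bar\bv .
\end{align*}
Multiplication by $e^{zr}$ is an automorphism of $V$, so every $B_z$ is invertible. The embedding $V\to L^2(\Omega)$ has singular values $\mathcal O(j^{-1/d})$, and $|\nabla r|\le1$. Therefore
\[
B_0^{-1}B_z=I+zM_1+z^2M_2,\qquad\sigma_j(M_1)\le Cj^{-1/d},\quad\sigma_j(M_2)\le Cj^{-2/d}.
\]

Let $M_1',M_2'$ be the singular value expansions of $M_1,M_2$, truncated after $N=\lceil C\zeta^d\rceil$ terms. For large $C$, the operator $X_z=z(M_1-M_1')+z^2(M_2-M_2')$ has norm at most $1/2$ on the disc $|z|\le2\zeta$. On this disc,
\[
B_z=B_0(I+X_z)(I+F_z),\qquad F_z=(I+X_z)^{-1}(zM_1'+z^2M_2').
\]
The operator $F_z$ has rank at most $2N$, and $1+\sigma_{2j-1}(F_z)\le C(N/j)^{2/d}$ for $j\le N$. Since $N^N/N!\le e^N$, there is $C_5$ with
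\[
|\det(I+F_z)|\le\prod_j(1+\sigma_j(F_z))\le e^{C_5N}.\tag{A.2}
\]
The determinant is holomorphic in $z$, has no zeros, and equals $1$ at $z=0$. Harnack's inequality for the nonnegative harmonic function $C_5N-\ln|\det(I+F_z)|$ gives
\[
|\det(I+F_\zeta)|\ge e^{-2C_5N}.\tag{A.3}
\]

Now $I+F_\zeta$ is the orthogonal direct sum of an identity operator and a finite matrix, whose $j$th singular value is at most $1+\sigma_j(F_\zeta)$. If $n$ of its singular values were below $e^{-3C_5N/n}$, the product bound in (A.2) would contradict (A.3). Hence $B_\zeta^{-1}$ is the sum of an operator of rank less than $n$ and an operator of norm at most $Ce^{3C_5N/n}$.

Let $\gamma_m$ and $\gamma_u$ be the trace maps from $V$ to $L^2(\Gamma_m)$ and $L^2(\Gamma_u)$. Since $r=0$ on $\Gamma_u$, we have $B_\zeta\big(e^{\zeta r}\bu(0,\phi)\big)=\gamma_u^*(\varphi+it)$. That is,
\[
K_w=we^{-\zeta r}\,\gamma_mB_\zeta^{-1}\gamma_u^*,
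\]
and the lemma follows.

\end{document}
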